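# When Is a Pair-Wise GNN Necessary for Seeded Graph Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

A node-based Graph Neural Network (GNN) for seeded graph matching embeds each graph separately and compares embeddings through a similarity head. Yu, Xu and Lin introduced the pair-wise architecture SeedGNN on the grounds that node-based designs struggle to use seeds in a way that transfers across graph sizes. We determine when this difficulty is unavoidable.

Consider correlated Erdős–Rényi graphs with density $p$, fixed subsampling probability $s<1$, and $m$ unseeded nodes. Suppose the head's comparisons have VC dimension and dual VC dimension at most $d$. We prove that the true partner of a typical node has rank at least $m\,p^{O(d^3\log^2 d)}$ among the candidates. This holds for arbitrary encoders, unlimited numerical precision and any number of seeds. Given enough seeds, a simple construction attains rank at most $1+m\,p^{\Omega(d/\log d)}$. Hence a head of bounded size can attain non-vanishing accuracy if and only if $p\le m^{-\Omega(1)}$. We also show that placing true partners next to each other in Euclidean space takes $\Theta(\log m)$ dimensions, even in sparse graphs.

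## 1 Introduction

Seeded graph matching asks for the node correspondence between two correlated graphs when some true pairs, the seeds, are revealed. Most learning methods for this task are *node-based*. An encoder maps the nodes of each graph to vectors, a *head* scores pairs of vectors, and each node is matched to its best-scoring candidate. This design is attractive because each graph can be processed once and stored.

SeedGNN [1] gives up this convenience and maintains a state for every node-pair. Its authors motivate the choice by examining two node-based designs. One-hot seed encodings have a width tied to the number of seeds, and anonymous encodings lose the identity of the seeds.

Many other designs remain. An encoder could use random features, run a higher-order GNN, or store a whole neighborhood in the digits of one real number. Counting bits cannot exclude the last option. Weisfeiler–Leman arguments do not help either, because color refinement already distinguishes all nodes of a typical dense random graph. This leads to the question:

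> *Can some node-based architecture with a head of fixed size match graphs of every size?*

We show that the answer depends on the edge density $p$. Let $m$ be the number of unseeded nodes, and suppose there are enough seeds for one pair-wise layer to match every node.

- If $p=m^{-o(1)}$, every node-based architecture with a bounded head has vanishing accuracy. For constant $p$, a constant fraction of all candidates typically outranks the true partner.
- If $p\le m^{-a}$ for a fixed $a>0$, an inner product in bounded dimension attains any fixed accuracy below one.
- At every density, the necessary head complexity is polynomially related to $\log m/\log(1/p)$.

The lower bound rests on two observations. Call the law of a node's embedding, given the randomness shared by the two graphs, its *profile*. The first observation is that nodes with nearly equal profiles compete for the same region of embedding space, so few of them can be matched correctly. The second is that there are few essentially different profiles. To prove this, we redraw the shared randomness in small blocks while holding a quantized sample of the profile fixed. The profile barely moves, and each block costs little information.

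## 2 Further Related Work

**Theoretical algorithms.** Witness counting and its multi-hop versions are analyzed in [3, 4]. Ding and Li [5] start from a constant number of seeds and build a growing number of node features. These are guarantees for specific algorithms, and they do not say whether such growth is necessary.

**GNNs for graph matching.** Siamese encoders are used in [6, 7], and [8] gives recovery guarantees when nodes have features. For knowledge-graph queries, [9] separates dense retrieval from query-conditioned message passing by an information-theoretic argument. We know of no earlier lower bound for seeded matching that covers all encoders at unlimited precision.

**Lower bounds for embeddings.** The works [10, 11] study the dimension needed to realize prescribed relevance patterns. The sign-rank of Gap Hamming Distance is bounded in [12, 13], and [14] studies an approximate form of sign-rank. Closest to our result, Bourneuf, Kiladjian and Thomassé [15] prove that completions of the Gap Hamming matrix have unbounded VC dimension.

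A completion must be correct on every promised pair. Our matchers may fail on 99% of the true pairs, and each embedding may depend on all competing nodes in its graph. Indeed, our conclusion is false for sparse graphs. Average-case bounds are known for hashing [16, 17], which corresponds to a head that only tests equality.

**Techniques.** Our quantizer combines Haussler's packing bound [18] with minimax, in the spirit of low-crossing constructions [19] and one-way communication protocols [20]. Representing a distribution by a short sample follows Babai and Kimmel [21]. Lemma 1 is a hypercontractive inequality of Ahlswede–Gács type [22]. The sparse construction is based on MinHash [23], and the lower bound in Theorem 3 uses conformal centering as in Spielman and Teng [24].

## 3 Problem Definition

We use the correlated Erdős–Rényi model [2]. A parent graph is drawn from $\mathcal G(n,p)$. The graphs $\mathcal G_1,\mathcal G_2$ keep each parent edge independently with probability $s$. Throughout, $s\in(0,1)$ is fixed and $0<p\le 1/2$ may depend on $n$. Put
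$$q=ps,\qquad \rho=\frac{s-q}{1-q}\in[s/2,\,s].$$
Here $q$ is the edge probability in each graph and $\rho$ is the edge correlation.

Fix a seed set $\mathcal S$, and let $\mathcal U$ be the remaining $m$ nodes. Seeds keep their labels in both graphs. The nodes of $\mathcal U$ are relabeled by an independent uniform permutation in each graph. In the analysis we refer to nodes by their parent labels. Logarithms are natural unless marked otherwise.

**Node-based matchers.** A node-based matcher consists of two encoders and a real-valued head $\kappa$. Each encoder is an arbitrary function of *one* labeled graph and the seed labels. The matcher may depend on $n,p,s$ and on shared randomness independent of the graphs. In particular, any training on other graphs is allowed.

For $i\in\mathcal U$, let $f_i$ and $g_i$ be the embeddings of its copies in $\mathcal G_1$ and $\mathcal G_2$. Order the candidates $j\in\mathcal U$ by decreasing $\kappa(f_i,g_j)$, breaking ties by their labels in $\mathcal G_2$. Let $\operatorname{rank}_i$ be the position of the true partner. Its law does not depend on $i$. The *accuracy* is $\mathbb P(\operatorname{rank}_i=1)$.

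**Head dimension.** The comparisons made by the head form the set system
$$\mathcal H=\bigl\{\{z:\kappa(z,g)>\kappa(z,g')\}\ :\ g,g'\bigr\}.$$
The dual VC dimension of a set system is the largest $N$ for which some $N$ of its sets cut the domain into $2^N$ nonempty parts. The *head dimension* is the least integer $d\ge2$ that bounds both the VC dimension and the dual VC dimension of $\mathcal H$.

For inner product, cosine similarity or negative Euclidean distance on $\mathbb R^w$, we have $d\le w+1$. For a ReLU network with $P$ weights applied to $(z,g)\in\mathbb R^{2w}$, we have $d=O(wP)$ by [27].

## 4 The Proposed Methods

Two node-based matchers give our upper bounds. Both use only edges to the seeds.

### 4.1 First-Neighbor Encoding

Choose $t$ disjoint ordered groups of $h=\lceil 1/q\rceil$ seeds. Coordinate $a$ of a node's embedding is the position of its first neighbor in group $a$. If it has no such neighbor, the coordinate is $0$ in $\mathcal G_1$ and $-1$ in $\mathcal G_2$. The head counts agreements:
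$$\kappa(z,g)=\#\{a\le t: z_a=g_a\}.\tag{1}$$
On integer inputs, this is a ReLU network of size $O(t)$.

For a threshold $1\le\ell\le t$, we can instead use
$$\kappa_\ell(z,g)=-\prod_{J\subseteq[t],\,|J|=\ell}\ \sum_{a\in J}(z_a-g_a)^2.\tag{2}$$
This score is zero if at least $\ell$ coordinates agree, and negative otherwise. Expanding it in monomials of $z$ writes it as an inner product whose dimension is bounded in terms of $t$ alone.

### 4.2 Random Encoding

Let $a_i,b_i\in\mathbb R^{\mathcal S}$ be the adjacency vectors from $i$ to the seeds in the two graphs, with $q$ subtracted from each entry. Let $\Gamma$ be a shared $w\times|\mathcal S|$ standard Gaussian matrix. Set
$$f_i=\frac{\Gamma a_i}{|\Gamma a_i|},\qquad g_i=\frac{\Gamma b_i}{|\Gamma b_i|}.$$

## 5 Theoretical Comparison Study

We first recall what a pair-wise network achieves. The first aggregation step of SeedGNN counts common seed neighbors. This count is $\mathrm{Binom}(|\mathcal S|,qs)$ for a true pair and $\mathrm{Binom}(|\mathcal S|,q^2)$ for a fake pair, where $q^2\le qs/2$. Suppose that
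$$|\mathcal S|\,q/\log n\to\infty.\tag{3}$$
Chernoff's bound then shows that every true partner is ranked first with high probability, as in [3]. So one channel suffices at every graph size.

Our main result shows that node-based matchers behave differently. All proofs are in the appendices.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,s)$ such that, for all $n$, $p$ and $\mathcal S$, every node-based matcher with head dimension at most $d$ satisfies*
$$\mathbb P\Bigl(\operatorname{rank}_i\le m\,p^{\,Cd^3\log^2 d}\Bigr)\le\varepsilon .$$

The bound has the right form, up to the polynomial in the exponent.

**Theorem 2.** *There is $c=c(s)>0$ such that the following holds for every $\varepsilon\in(0,1)$ and $t\ge t_0(\varepsilon,s)$. If $|\mathcal S|\ge t\lceil1/q\rceil$, then first-neighbor encoding with head (1) has head dimension $O(t\log t)$ and satisfies*
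$$\mathbb P\bigl(\operatorname{rank}_i\le 1+m\,p^{\,ct}\bigr)\ge1-\varepsilon.$$
*The same probability bound holds for head (2) with a suitable $\ell$.*

Comparing each rank bound with $1$ answers our question.

**Corollary 1.** *Assume (3) and $m\to\infty$. Put $\Lambda=2+\log m/\log(1/p)$.*

1. *If $p=m^{-o(1)}$, every node-based matcher with bounded head dimension has accuracy $o(1)$.*
2. *If $p\le m^{-a}$ for a fixed $a>0$, an inner product of dimension $O_{a,\varepsilon,s}(1)$ attains accuracy $1-\varepsilon$.*
3. *For any fixed target accuracy in $(0,1)$, the least head dimension $d^*$ that attains it satisfies*
$$\Omega\bigl(\Lambda^{1/3}/\log^{2/3}\Lambda\bigr)\le d^*\le O(\Lambda\log\Lambda).$$

The analysis in [1] fixes $p$, $s$ and the seed fraction, and lets the test graphs grow. In that setting, Theorem 1 also rules out using a fixed-size head as a filter. Any list of the top $o(m)$ candidates contains the true partner with probability $o(1)$, even if 99% of the nodes are seeds.

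Head (2) succeeds on sparse graphs without placing true partners close together. Our last result shows that closeness has a price at every density. For embeddings in $\mathbb R^w$, call $i$ *paired* if $|f_i-g_i|$ is strictly smaller than every distance between $\{f_i,g_i\}$ and $\{f_j,g_j\}$, for all $j\in\mathcal U\setminus\{i\}$.

**Theorem 3.** *Let $m\to\infty$ and $\rho\to\rho_0\in(0,1)$.*

1. *For any encoders and any seed set, $\mathbb P(i\text{ is paired})\to1$ requires*
$$w\ge(1-o(1))\,\frac{\log m}{\log\bigl(1+2/\sqrt{1-\rho_0}\bigr)}.$$
2. *Under (3), for any fixed $\varepsilon>0$, random encoding achieves $\mathbb P(i\text{ is paired})\to1$ with*
$$w=\left\lceil(1+\varepsilon)\,\frac{\log m}{\log\bigl(1/\sqrt{1-\rho_0^2}\bigr)}\right\rceil.$$

Thus the required dimension is $\Theta(\log m)$. The ratio of the two leading constants tends to one as $\rho_0\to1$. The constant in part 2 is familiar from Gaussian database alignment [26].

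## Appendix A: Proof of Theorem 1

**Notation.** Let $X$ have finitely many independent $\mathrm{Bernoulli}(q)$ coordinates, with $q\le1/2$. An *$\eta$-observation* $y$ of $X$ reveals each coordinate independently with probability $\eta$ and replaces the others by $*$. Put $\lambda=1/\log_2(1/q)\le1$.

Let $Z$ be a randomized function of $X$ with values in a finite set $\mathcal Z$. Its extra randomness is independent of $(X,y)$. Write $\mu_y$ for the law of $Z$ given $y$.

Let $\mathcal B$ be a set system on $\mathcal Z$ whose VC dimension and dual VC dimension are at most $D$, where $D\ge2$. Define
$$\|\mu-\mu'\|=\max_{B\in\mathcal B}|\mu(B)-\mu'(B)|.$$
A set *splits* two points if it contains exactly one of them.

The key step says that the profile $\mu_y$ can be approximately reproduced from little information. The bound does not depend on the number of coordinates or on $|\mathcal Z|$.

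**Proposition 1.** *Let $\rho\le s$ and $\delta\in(0,1)$. There is a coupling of $y$ and $y'$, each distributed as a $\rho$-observation, such that*
$$\mathbb E\|\mu_y-\mu_{y'}\|\le\delta,\qquad I(y;y')\le C(\delta,s)\,D^3\log^2 D\,\log(1/q).$$

Its proof uses two lemmas about weak observations.

**Lemma 1.** *Let $y$ be an $\eta$-observation with $\eta\le1/4$. Let $U$ be a randomized function of $X$ with at most $N$ values, and put $\iota=\log\frac{P(U\mid y)}{P(U)}$. Then $\mathbb E e^{\lambda\iota}\le N^{4\eta\lambda}$.*

**Lemma 2.** *Let $y$ be an $\eta$-observation with $\eta\le1/(240D)$, and let $\alpha\in(0,1)$. There is a random map $\psi:\mathcal Z\to\mathcal Z$, independent of $(y,Z)$, such that*
$$I\bigl(y;\psi,\psi(Z)\bigr)\le\lambda^{-1}\log(6/\alpha),\qquad \mathbb E\max_{B\in\mathcal B}\mathbb P\bigl(B\text{ splits }Z,\psi(Z)\mid y\bigr)\le\alpha.$$

We postpone these three proofs to Appendix A.1.

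**Proof of Theorem 1.** Condition on the matcher's randomness, so that the encoders are deterministic. There are finitely many graphs, so the first encoder has a finite range $\mathcal Z$.

*Step 1: Profiles.* Generate the graphs as follows, independently for each possible edge. With probability $\rho$, give both graphs the same $\mathrm{Bernoulli}(q)$ value and record it in $y$. Otherwise record $*$ and draw the two values independently. This gives the correct law, because $\rho q+(1-\rho)q^2=ps^2$.

Then $y$ is a $\rho$-observation of the edge vector $X$ of $\mathcal G_1$, and the two labeled graphs are independent given $y$. The embedding $f_i$ is a function of $X$ and the random relabeling of $\mathcal G_1$. Let $\mu_{i,y}$ be its law given $y$. By symmetry, the law $\mathcal L$ of this random measure does not depend on $i$.

Put $k=\lceil16/\varepsilon\rceil$. Let $\mathcal B$ consist of all intersections of $k$ sets, each belonging to $\mathcal H$ or complementary to a member of $\mathcal H$, with repetition allowed. Sauer's lemma gives two bounds for $N\ge d$:

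- $\mathcal B$ has at most $(2(eN/d)^d)^k$ traces on $N$ points.
- Any $N$ members of $\mathcal B$ cut $\mathcal Z$ into at most $(ekN/d)^d$ parts.

So we may take $D=O(dk\log k)$. Apply Proposition 1 to $Z=f_i$ with $\delta=k^{-2}$, and call its information bound $K$. Since $p\le1/2$,
$$K+1\le C_1(\varepsilon,s)\,d^3\log^2d\,\log(1/p).\tag{4}$$

*Step 2: Few profiles.* Let $M\ge2$ be an integer. Call a measure *heavy* if the closed ball of radius $1/k$ around it has $\mathcal L$-mass at least $M^{-1/2}$.

Let $A$ be the event that $\mu_{i,y}$ is not heavy and $\|\mu_{i,y}-\mu_{i,y'}\|\le1/k$. For independent $y,y'$, this event has probability at most $M^{-1/2}$. Under the coupling, data processing therefore gives
$$\tfrac12\,\mathbb P(A)\log M-\log2\le K.$$
By Markov's inequality, the distance exceeds $1/k$ with probability at most $1/k$. Hence
$$\mathbb P(\mu_{i,y}\text{ is not heavy})\le\frac1k+\frac{2(K+1)}{\log M}.\tag{5}$$

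Choose a maximal family of heavy measures at pairwise distances greater than $2/k$, and call its members *centers*. Their balls of radius $1/k$ are disjoint, so there are at most $\sqrt M$ centers. Every heavy measure is within $2/k$ of a center.

*Step 3: Nodes with the same center compete.* Suppose $M\le m$, and fix $J\subseteq\mathcal U$ of size $M$. Say that $i\in J$ *wins in $J$* if $f_i$ ranks its true partner first among the candidates in $J$.

Condition on $y$ and on the labeled graph $\mathcal G_2$. The law of $f_i$ is still $\mu_{i,y}$. Assign each node of $J$ with a heavy profile to a center within distance $2/k$. Divide the nodes assigned to each center into groups of size $k$. At most $k\sqrt M$ assigned nodes are left over.

Consider a group $Q$ with center $\phi$. For $i\in Q$, let $B_i$ be the set of $z\in\mathcal Z$ that rank candidate $i$ first within $Q$. These sets are disjoint and belong to $\mathcal B$. Therefore
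$$\sum_{i\in Q}\mu_{i,y}(B_i)\le\sum_{i\in Q}\bigl(\phi(B_i)+2/k\bigr)\le3.$$
A node $i\in Q$ that wins in $J$ has $f_i\in B_i$. Summing over groups, and using (5) and symmetry, we get
$$\mathbb P(i\text{ wins in }J)\le\frac4k+\frac{2(K+1)}{\log M}+\frac{k}{\sqrt M}.$$
This is at most $\varepsilon/2$ for $M=\lceil e^{C_2(\varepsilon)(K+1)}\rceil$ with $C_2$ large enough.

*Step 4: Ranks.* For a fixed $i$, choose $J$ uniformly among the $M$-subsets containing $i$. If $\operatorname{rank}_i\le m/(2M)$, then $J$ contains a better-ranked candidate with probability at most
$$(\operatorname{rank}_i-1)\frac{M-1}{m-1}\le\frac12.$$
It follows that $\mathbb P(\operatorname{rank}_i\le m/(2M))\le\varepsilon$. This also holds trivially when $M>m$. Finally, (4) gives $2M\le p^{-Cd^3\log^2d}$ for a suitable $C(\varepsilon,s)$. ∎

### A.1 Postponed Proofs

**Proof of Lemma 1.** Define $r\in[1,1+\lambda]$ by $(1+\lambda)(1-1/r)=4\eta\lambda$. We claim that every $\varphi\ge0$ satisfies
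$$\bigl\|\mathbb E[\varphi(X)\mid y]\bigr\|_{1+\lambda}\le\|\varphi(X)\|_r.\tag{6}$$
Since $r\le1+\lambda$, this inequality tensorizes by Minkowski's inequality. So it suffices to treat one coordinate.

Normalize $\mathbb E\varphi=1$, so that $\varphi\le1/q$. For $0\le x\le1/q$,
$$x^{1+\lambda}-1-(1+\lambda)(x-1)\le4\lambda\,(x\log x-x+1).$$
Indeed, both sides and their first derivatives vanish at $1$. The second derivatives satisfy $\lambda(1+\lambda)x^{\lambda-1}\le4\lambda/x$, because $x^\lambda\le2$.

Writing $\mathrm{Ent}=\mathbb E[\varphi\log\varphi]$, we obtain
$$\mathbb E\bigl(\mathbb E[\varphi\mid y]\bigr)^{1+\lambda}=1+\eta\,(\mathbb E\varphi^{1+\lambda}-1)\le e^{4\eta\lambda\,\mathrm{Ent}}.$$
Jensen's inequality under the measure with density $\varphi$ gives $\log\mathbb E\varphi^r\ge(r-1)\mathrm{Ent}$. Hence $\|\varphi\|_r^{1+\lambda}\ge e^{4\eta\lambda\,\mathrm{Ent}}$, which proves (6).

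Now apply (6) to $\varphi_u(X)=P(u\mid X)$. It lies in $[0,1]$, so $\mathbb E\varphi_u^r\le P(u)$. Summing over values of positive probability,
$$\mathbb Ee^{\lambda\iota}=\sum_uP(u)^{-\lambda}\,\mathbb E\,P(u\mid y)^{1+\lambda}\le\sum_uP(u)^{1-4\eta\lambda}\le N^{4\eta\lambda}.\qquad∎$$

**Proof of Lemma 2.** We use Haussler's theorem [18]: under any probability measure, a class of VC dimension at most $D$ has a $\gamma$-net for the symmetric-difference distance with at most $e(D+1)(2e/\gamma)^D$ members.

Apply it to the dual of $\mathcal B$, with $\gamma=e^{-j}$ and $j\ge1$. For every distribution on $\mathcal B$, we get a map $\mathcal Z\to\mathcal Z$ with at most $e^{5Dj}$ values, such that a random $B$ splits any given point from its image with probability at most $e^{-j}$.

Set $j_l=2^l\cdot4\lambda^{-1}\log(6/\alpha)$ for $l\ge0$. The finite minimax theorem gives random maps $\psi_l$, each with at most $e^{5Dj_l}$ values, such that
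$$\mathbb P\bigl(B\text{ splits }Z,\psi_l(Z)\bigr)\le e^{-j_l}\quad\text{for every }B\in\mathcal B.\tag{7}$$
Take these maps independent of each other and of $(y,Z)$. We show that $\psi=\psi_0$ works.

Condition on the maps. The pair $U_l=(\psi_l(Z),\psi_{l+1}(Z))$ has at most $e^{15Dj_l}$ values. Let $\iota_l$ be its information density with $y$, as in Lemma 1. Since $60\eta D\le1/4$, that lemma gives $\mathbb Ee^{\lambda\iota_l}\le e^{\lambda j_l/4}$. Therefore
$$\mathbb P(\iota_l>j_l/2)\le e^{-\lambda j_l/4}.$$

Where $\iota_l\le j_l/2$, conditioning on $y$ raises the probability of a value of $U_l$ by a factor of at most $e^{j_l/2}$. Average over the maps and use (7). For every $y$ and every $B$, this gives
$$\mathbb P\bigl(B\text{ splits }\psi_l(Z),\psi_{l+1}(Z)\mid y\bigr)\le2e^{-j_l/2}+\mathbb P(\iota_l>j_l/2\mid y).$$
The right side does not depend on $B$, and its mean is at most $3e^{-\lambda j_l/4}=3(\alpha/6)^{2^l}$.

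For each fixed $y$, (7) also gives $\mathbb P(B\text{ splits }Z,\psi_l(Z)\mid y)\le e^{-j_l}/P(y)\to0$. We may therefore sum along the chain $\psi_0(Z),\psi_1(Z),\dots$ to get
$$\mathbb E\max_B\mathbb P\bigl(B\text{ splits }Z,\psi_0(Z)\mid y\bigr)\le\sum_{l\ge0}3(\alpha/6)^{2^l}\le\alpha.$$

Finally, apply Lemma 1 and Jensen's inequality to $\psi_0(Z)$, conditionally on $\psi_0$. This gives
$$I\bigl(y;\psi_0,\psi_0(Z)\bigr)\le20\eta Dj_0\le j_0/4=\lambda^{-1}\log(6/\alpha).\qquad∎$$

**Proof of Proposition 1.** Put $T=\lceil240D/(1-s)\rceil$ and $\alpha=\delta/(8T)$. Choose an integer $L=O\bigl(DT\delta^{-2}\log(DT/\delta)\bigr)$ such that $H=D\log(2L+1)$ satisfies
$$H/L\le\delta^2/(1024\,T).$$

We need two sampling bounds. Let $\hat P$ be the empirical law of $L$ independent samples from $P$. For a class of events with at most $e^H$ traces on any $L$ points,
$$\mathbb E\sup|\hat P-P|\le4\sqrt{H/L},\qquad \mathbb E\sup\hat P\le2\sup P+8H/L.\tag{8}$$
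Both follow from symmetrization and Massart's finite-class inequality. For the second, these tools show that $R=\mathbb E\sup\hat P$ obeys
$$R\le\sup P+2\sqrt{2RH/L}\le\sup P+R/2+4H/L.$$

*Step 1: The chain.* Let $\beta$ assign each coordinate independently and uniformly to one of $T$ blocks. A *state* is a tuple $(y,Z_1,\dots,Z_L)$. Initially $y$ is a $\rho$-observation, the $Z_l$ are independent samples from $\mu_y$, and the state is independent of $\beta$.

For a block $b$, let $W$ be $y$ with all coordinates of that block replaced by $*$. Condition on $W$ but not on $\beta$. On the coordinates erased in $W$, the vector $y$ is then an $\eta$-observation with
$$\eta=\frac{\rho/T}{1-\rho+\rho/T}\le\frac1{240D}.$$
Lemma 2, applied on these coordinates, gives a distribution $\Psi_W$ on maps. It depends only on $W$.

For $b=1,\dots,T$, perform the following step.

1. Compute $W$ from the current $y$, and draw $\psi^1,\dots,\psi^L$ independently from $\Psi_W$.
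2. Record $V=(\psi^l,\psi^l(Z_l))_{l\le L}$.
3. Redraw the state from its conditional law given $(\beta,W,V)$, using fresh randomness.

Conditional resampling preserves the joint law of $\beta$, the state and $V$. So after every step, the state has its initial law and is independent of $\beta$. Step $b$ changes $y$ only in block $b$, and it leaves each value $\psi^l(Z_l)$ unchanged.

Let $y^b$ be the observation after step $b$. Our coupling is $(y^0,y^T)$.

*Step 2: Information.* Given $(y,W)$, the components of $V$ are independent of each other and of $\beta$. Lemma 2 therefore gives
$$I(y;V\mid\beta,W)\le I(y,\beta;V\mid W)=I(y;V\mid W)\le L\lambda^{-1}\log(6/\alpha).\tag{9}$$

Let $u_b$ be the new content of block $b$. Let $\mathcal F_b$ contain everything generated before its redraw, including $V$. Given $\mathcal F_b$, the law of $u_b$ is the posterior of that block given $(\beta,W,V)$. Given $\beta$ alone, the block is independent of $W$. Hence $I(u_b;\mathcal F_b\mid\beta)$ equals the left side of (9).

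Now $y^0$ is independent of $\beta$, and $y^T$ consists of $u_1,\dots,u_T$. By the chain rule,
$$I(y^0;y^T)\le I(y^0;y^T\mid\beta)\le\sum_{b=1}^TI(u_b;\mathcal F_b\mid\beta)\le TL\lambda^{-1}\log(6/\alpha).$$
The right side is at most $C(\delta,s)D^3\log^2D\log(1/q)$.

*Step 3: Distance.* Let $\hat\mu^b$ be the empirical law of $Z_1,\dots,Z_L$ after step $b$. Just before the redraw in that step, define
$$\Delta=\max_{B\in\mathcal B}\frac1L\,\#\{l:B\text{ splits }Z_l,\psi^l(Z_l)\}.$$
Define $\Delta'$ in the same way just after the redraw. These two variables have the same law. Since the values $\psi^l(Z_l)$ are unchanged,
$$\|\hat\mu^b-\hat\mu^{b-1}\|\le\Delta+\Delta'.$$

Given $(y,W)$, the pairs $(Z_l,\psi^l(Z_l))$ are independent and identically distributed. By Sauer's lemma, the splitting events have at most $(2L+1)^D=e^H$ traces on $L$ pairs. The second bound in (8), together with Lemma 2, gives $\mathbb E\Delta\le2\alpha+8H/L$.

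Apply the first bound in (8) at the two ends of the chain. We conclude that
$$\mathbb E\|\mu_{y^0}-\mu_{y^T}\|\le8\sqrt{H/L}+2T\,(2\alpha+8H/L)\le\delta.\qquad∎$$

## Appendix B: Proof of Theorem 2

Given $N$ points $z$, each coordinate of $g$ or $g'$ matters only through which of at most $N$ values it equals, if any. So the comparisons of head (1) have at most $(N+1)^{2t}$ traces. Similarly, $N$ comparisons cut the domain into at most $(2N+1)^t$ parts. Both dimensions are therefore $O(t\log t)$.

For a given node-pair, the $t$ coordinates agree independently. The agreement probabilities for a true pair and a fake pair are, respectively,
$$\alpha_1=qs\sum_{u=0}^{h-1}(1-2q+qs)^u,\qquad \alpha_0=q^2\sum_{u=0}^{h-1}(1-q)^{2u}.$$
Since $1-2q+qs\ge(1-q)^2$, we have
$$\alpha_0\le p\,\alpha_1,\qquad \alpha_1\ge s(1-e^{-2})/2\ge0.4\,s.$$

Put $\ell=\lceil3t\alpha_1/4\rceil$. By Chernoff's bound, the true pair has fewer than $\ell$ agreements with probability at most $e^{-t\alpha_1/32}$.

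Put $R=3/(4p)\ge3/2$. A fake pair has at least $\ell$ agreements with probability at most
$$\exp\Bigl(-\tfrac34t\alpha_1\bigl(\log R-1+1/R\bigr)\Bigr)\le p^{2ct}$$
for some $c(s)>0$. Here we used that $(\log R-1+1/R)/\log(1/p)$ is bounded away from zero on $0<p\le1/2$.

By Markov's inequality, more than $mp^{ct}$ fake candidates reach $\ell$ agreements with probability at most $p^{ct}\le2^{-ct}$. For $t\ge t_0(\varepsilon,s)$, the two failure probabilities sum to at most $\varepsilon$. Outside these events, $\operatorname{rank}_i\le1+mp^{ct}$ under both heads. ∎

## Appendix C: Proof of Theorem 3

**Part 1.** Fix the matcher's randomness at a value that does not decrease $a=\mathbb P(i\text{ is paired})$. Let $A_i$ be the event that $f_i\ne f_j$ for all other $j\in\mathcal U$. Every paired node satisfies $A_i$. By symmetry, the law of $f_i$ given $A_i$ has atoms of mass at most $1/(am)$, which is below $1/2$ for large $m$.

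A probability measure on a sphere with all atoms below $1/2$ can be moved by a Möbius transformation to have mean zero [25]. Compose this with inverse stereographic projection. We obtain a map $\sigma:\mathbb R^w\to S^w\subset\mathbb R^{w+1}$ and a positive function $\omega$ such that
$$\mathbb E[\mathbf 1_{A_i}\sigma(f_i)]=0,\qquad|\sigma(u)-\sigma(v)|=\omega(u)\,\omega(v)\,|u-v|.$$

Put $F_i=\sigma(f_i)$ and $G_i=\sigma(g_i)$. Any function of one labeled graph has correlation at most $\rho$ with any function of the other. To see this, average out the relabelings and expand in the $q$-biased Fourier basis, where degree $j$ is damped by $\rho^j$. Applying this to each coordinate and using Cauchy–Schwarz gives
$$\mathbb E\bigl[\mathbf 1_{A_i}\langle F_i,G_i\rangle\bigr]\le\rho.\tag{10}$$

We next show that few paired nodes have a long chord $r_i=|F_i-G_i|$. For distinct paired nodes $i,j$, the definition of pairing and the formula for distances under $\sigma$ give
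$$|F_i-F_j|\,|G_i-G_j|>r_ir_j,\qquad|F_i-G_j|\,|G_i-F_j|>r_ir_j.$$
So the four squared distances on the left have a sum $\Sigma>4r_ir_j$. The midpoints $P_i=(F_i+G_i)/2$ then satisfy
$$|P_i-P_j|^2=\frac{\Sigma-r_i^2-r_j^2}{4}>r_ir_j-\frac{r_i^2+r_j^2}{4}.$$
If $\tau\le r_i\le r_j\le2r_i$, the right side is at least $\tau^2/2$.

Apply the volume bound for separated points in the unit ball to each dyadic range of chord lengths. The number of paired nodes with $r_i\ge\tau$ is then at most $bm$, where
$$b=\frac1m\bigl(1+\log_2(2/\tau)\bigr)\bigl(1+2\sqrt2/\tau\bigr)^{w+1}.$$

Fix $0<\tau<\sqrt{2(1-\rho_0)}$. With probability at least $a-b$, the integrand in (10) is at least $1-\tau^2/2$. It is always at least $-1$. Hence
$$1+\rho\ge(a-b)(2-\tau^2/2).$$
Since $a\to1$ and $2-\tau^2/2>1+\rho_0$, the quantity $b$ stays bounded away from zero. This gives
$$(w+1)\log\bigl(1+2\sqrt2/\tau\bigr)\ge\log m-O(1).$$
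Letting $\tau$ increase to $\sqrt{2(1-\rho_0)}$ proves part 1.

**Part 2.** By (3) and Bernstein's inequality, with high probability all inner products among the vectors $a_j,b_j$ are within $o(|\mathcal S|q)$ of their means. Condition on graphs with this property. The cosine between $a_j$ and $b_j$ is then $\rho_0+o(1)$. Cosines between vectors of different nodes are uniformly $o(1)$.

Fix $0<x<\rho_0$. Since $w\to\infty$, the law of large numbers over the rows of $\Gamma$ gives $\langle f_i,g_i\rangle>x$ with probability $1-o(1)$.

Now take two unit vectors with cosine $\gamma=o(1)$. Their images under $\Gamma$ consist of $w$ independent Gaussian pairs with correlation $\gamma$. The joint density is at most
$$\Bigl(\frac{1+|\gamma|}{1-|\gamma|}\Bigr)^{w/2}=e^{o(w)}$$
times the density of $2w$ independent $N(0,1+|\gamma|)$ variables.

Two independent uniform directions in $\mathbb R^w$ have inner product at least $x$ with probability at most $(1-x^2)^{(w-1)/2}$. There are fewer than $4m$ competing pairs for node $i$, so
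$$\mathbb P(i\text{ is not paired})\le o(1)+4m\,e^{o(w)}(1-x^2)^{(w-1)/2}.$$
For the stated $w$, this tends to zero once $x$ is close enough to $\rho_0$. ∎

## Appendix D: Limitations

1. The density boundary in Corollary 1 is exact, but the growth exponent of $d^*$ is only shown to lie between $1/3$ and $1$.
2. Theorem 1 covers best-candidate matching and any refinement confined to a list of top-ranked candidates of the stated length. It does not cover the Hungarian algorithm on the full score matrix, which can select low-ranked candidates.
3. Each encoder must see only one test graph. Cross-graph attention, message passing on the union of the graphs, and semi-supervised training on the test pair fall outside the model.
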